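# On the Exponential Advantage of Residual Connections in Training Single-Layer Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Residual connections are widely believed to make Transformers easier to train. For a single layer, Qin, Zhou, Jiang and Zhu support this belief with an upper bound on the training loss, and attribute the benefit to the conditioning of the attention output. An upper bound, however, cannot show that the residual-free model is slow. In this paper, we prove a lower bound. We construct two sequences of $M$ tokens on which gradient descent, applied to all weights of a polynomially wide model from Gaussian initialization, needs $M^{O(1)}$ steps with residual connections and $M^{\Omega(M)}$ steps without them. The residual-free model can nevertheless fit these data with weights of polynomial size. If the residual connections are scaled by $\beta$, a sufficiently wide model needs $\beta^{-2}$ steps, up to factors polynomial in $M$, over an exponentially large range of $\beta$. Conditioning does not explain the gap, since the attention output has a bounded condition number in both models. Conversely, when no two tokens are nearly parallel, both models train in polynomial time, even if that condition number is superpolynomial.

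**Index Terms**—Transformer, residual connections, gradient descent, lower bounds, equal-weight quadrature.

## I. Introduction

Each sub-layer of a Transformer [1] is wrapped in a residual connection, and removing these connections makes training harder. The usual explanations concern signal propagation. Pure attention loses rank with depth [2], this loss suppresses gradients at initialization [3], and residual-free attention blocks have poorly conditioned Jacobians [4]. These results do not bound the number of training steps from below.

A second line of work proves convergence guarantees. Wu et al. [5] treat shallow residual-free Transformers on inputs of full row rank. Song et al. [6] give sufficient conditions for convergence, and an example that fails when only the query matrix is trained. Arda et al. [7] obtain bounds independent of the sequence length for targets of bounded kernel norm. Barboni et al. [8] characterize positivity of the attention tangent kernel by linear independence of cumulant generating functions, modulo affine functions. On the side of expressivity, one attention layer with a residual connection distinguishes all contexts of separated, non-repeated tokens [9]. Exponential training times are known for deep linear networks [10], where the exponent is the depth.

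The closest work is that of Qin, Zhou, Jiang and Zhu [11]. They give a local linear rate for a single layer with attention, a feedforward network and residual connections. They then argue that this rate is governed by

$$\frac{\min_p\sigma_{\min}^2(Z^{(0)}(X_p))}{\max_p\|Z^{(0)}(X_p)\|},\tag{1}$$

where $Z^{(0)}(X_p)$ is the initial output of the attention sub-layer on the $p$-th sequence. In their account, residual connections help by keeping (1) away from zero. This leaves open how much time residual connections can save in one layer, and whether (1) measures the saving.

**Our contribution:** We show that the saving can be a factor $M^{\Omega(M)}$ in the sequence length $M$, on data that both models fit with polynomial weights. To our knowledge, no superpolynomial separation in training time was known for this architecture. We also determine the dependence on the residual coefficient, which [11] studies experimentally. Finally, we show that a large value of (1) is neither sufficient nor necessary for fast training.

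The example rests on a symmetry of attention: a query $x/2$ attending to a context gives the same output as the query $x$ attending to all pairwise midpoints of that context. Viewing attention through cumulant generating functions follows [8]. We make the symmetry hold up to an exponentially small error using Kane's method for equal-weight quadrature [12], [13]. For the dynamics we adapt lazy-training arguments [14] and the splitting of the error into fast and slow subspaces [15]. The feature bound adapts the Hermite method of [16], [17].

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The area spanned by two vectors is $\|x\wedge x'\|$, where $x\wedge x'=(x_ix'_j-x_jx'_i)_{i<j}$. The letters $C,c$ denote positive absolute constants. Given a size parameter $n$, the symbol $\mathrm{poly}$ denotes a factor $n^{O(1)}$, and "with high probability" means with probability $1-O(1/n)$. The constant $C$ in a statement is chosen after the exponents in its proof.

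## II. Problem Setting

We use the model of [11], with its residual coefficient $\beta\in[0,1]$ and one output per token. For $X\in\mathbb R^{M\times d}$,

$$Z(X)=\mathrm{Attn}(X)+\beta X,\qquad F(X)=\big(\phi_r(Z(X)W_1)W_2+\beta Z(X)\big)W_U .$$

Its components are as follows.

- **Self-attention:** $\mathrm{Attn}(X)=\phi_s(XW_QW_K^\top X^\top/\sqrt{d_{QK}})XW_V$, where $\phi_s$ is the row-wise softmax, $W_Q,W_K\in\mathbb R^{d\times d_{QK}}$ and $W_V\in\mathbb R^{d\times d}$.
- **Feedforward network:** $W_1\in\mathbb R^{d\times d_1}$, $W_2\in\mathbb R^{d_1\times d}$, and $\phi_r$ acts entrywise. We call $d_1$ the width.
- **Residual connections:** $\beta=1$ is the standard model and $\beta=0$ is the residual-free model.
- **Unembedding:** $W_U\in\mathbb R^{d\times1}$.

A dataset of $P$ sequences has $MP$ positions, which we call *rows*. Row $a$ has a token $x_a\in\mathbb R^d$ with $\|x_a\|\le1$, a label $y_a\in[-1,1]$ and an output $f_a(\theta)$, where $\theta$ collects all six weight matrices. The loss is $\Phi(\theta)=\frac12\|f(\theta)-y\|^2$. Throughout, $d,d_{QK}\ge2$, and $n\ge\max\{MP,d,d_{QK}\}$ is sufficiently large.

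Put $A=W_KW_Q^\top/\sqrt{d_{QK}}$. If row $a$ belongs to the sequence $X$, its row of $Z(X)$ is

$$z_a=W_V^\top m_a+\beta x_a,\qquad m_a=m_X(Ax_a),\qquad m_X(u)=\nabla_u\log\sum_{x\in X}e^{\langle u,x\rangle}.\tag{2}$$

## III. Convergence Analysis

We study gradient descent (GD) on all weights:

$$\theta^{(t+1)}=\theta^{(t)}-\mu_t\nabla\Phi(\theta^{(t)}).$$

Let $J$ be the Jacobian of $f$ and let $L=\|J(\theta^{(0)})\|$. Step sizes are *stable* if $0\le\mu_t\le1.9/L^2$ for all $t$. They may be chosen adaptively. For comparison, GD on the linearized model is unstable for constant steps above $2/L^2$.

**Assumption 1** (Activation and initialization). The initial entries are independent centered Gaussians. Their variance is $1/d$ in $W_Q,W_K,W_V,W_U$, is $\gamma^2/d$ in $W_1$, and is $1/(\gamma^2d_1)$ in $W_2$. One of the following holds:

- $\phi_r$ is the ELU, equal to $x$ for $x\ge0$ and $e^x-1$ for $x<0$, and $\gamma=1$;
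- $\phi_r$ is the ReLU and $\gamma=d_1^2$.

Both activations are admitted in [11]. The first case is LeCun initialization. The second rescales it without changing the initial function. Assumption 1 is in force from now on.

**Theorem 1.** Let $M$ be a sufficiently large multiple of 36, let $1\le r\le M/36$ be an integer, and let $d=d_{QK}=2$. There are sequences $X_1,X_2$ of $M$ tokens in $[1/3,2/3]^2$ with the following properties. They share no token, no token occurs more than $r$ times, and distinct tokens are at least $M^{-C}$ apart. Label every row of $X_1$ by $+1$ and every row of $X_2$ by $-1$. For each $\beta$ and $d_1$, with probability at least $1-C/M$:

(a) If $\beta>0$, $d_1\ge(M/\beta)^C$ and $\mu_t=1/L^2$, then
$$\Phi(\theta^{(t)})\le M^C(1-\beta^2M^{-C})^t\qquad\text{for all }t.$$

(b) Let $d_1\ge M^C$ and $\epsilon=\beta+M^{-M/300}$. For all stable step sizes,
$$\Phi(\theta^{(t)})\ge r/2\qquad\text{whenever}\qquad t+1\le M^{-C}\min\{d_1^{1/4}\epsilon^{-1},\ \epsilon^{-2}\}.$$

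The proof is in Appendix C. At polynomial width, the standard model reaches loss $\delta\le1/2$ in $M^{O(1)}\log(1/\delta)$ steps. The residual-free model stays above $r/2$ for $M^{M/300-O(1)}$ steps, at that width and at every larger one. For $r=1$ all $2M$ tokens are distinct. For $r=M/36$ even the mean squared error stays above a constant.

At larger widths, the two parts match.

**Corollary 1.** In the setting of Theorem 1, let $M^{-M/300}\le\beta\le1$, $d_1\ge(M/\beta)^C$ and $\mu_t=1/L^2$. With probability at least $1-C/M$, the first time $T_\beta$ at which $\Phi<r/2$ satisfies
$$M^{-C}\beta^{-2}\le T_\beta+1\le M^C\beta^{-2}.$$

Indeed, in this range $\epsilon\le2\beta$ and $d_1^{1/4}\ge1/\beta$.

### A. Global Minimum

The residual-free model is not held back by a lack of expressive power, nor does it need exponentially large weights.

**Proposition 1.** On the data of Theorem 1, if $\beta=0$ and $d_1\ge M^C$, there is $\theta^\star$ with $\Phi(\theta^\star)=0$ and $\|\theta^\star\|\le M^C$.

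The proof is in Appendix D. The solution uses polynomially large attention logits, which GD does not reach during the plateau.

### B. Conditioning and the Role of Residual Connections

The rate constant in [11] is $\alpha=\sigma_{\min}^2(W_U^{(0)})\sigma_{\min}^2(H)/16$, where $H$ stacks the initial hidden features of all rows. In the setting of Corollary 1 with $r=1$, our estimates give $\alpha/L^2=\beta^2M^{\pm O(1)}$ (Appendix C). The true number of steps is therefore $L^2/\alpha$ up to a polynomial factor, so the dependence on $\alpha$ cannot be improved beyond such a factor.

The passage from $\alpha$ to the quantity (1) is a different matter.

**Proposition 2.** On the data of Theorem 1, with probability at least $0.99$,
$$c\sqrt M\le\sigma_{\min}(Z^{(0)}(X_p))\le\|Z^{(0)}(X_p)\|\le C\sqrt M$$
for $p=1,2$ and for both $\beta=0$ and $\beta=1$.

Thus (1) has the same order for two models whose training times differ by $M^{\Omega(M)}$. The gap comes from one pair of parallel tokens, $x^\star\in X_1$ and $x^\star/2\in X_2$. Attention almost identifies them, and the term $\beta x_a$ in (2) keeps them apart. A nearly parallel pair is unavoidable in such an example.

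**Theorem 2.** Let $M\ge2$ and suppose $\|x_a\wedge x_b\|\ge1/n$ for all rows $a\ne b$. Fix any $\beta\in[0,1]$, any $d_1\ge n^C$ and $\mu_t=1/L^2$. With high probability,
$$\Phi(\theta^{(t)})\le n^C(1-n^{-C})^t\qquad\text{for all }t.$$

Theorem 2 includes $\beta=0$ and makes no assumption on singular values.

## IV. Illustrative Examples

The first example shows the symmetry in exact form. Let $M=16$, and take the multisets $X_1=\frac16\{2,3,3,4\}^2$ and $X_2=\frac16\{2,2,4,4\}^2$. A random token of $X_1$ is distributed as the midpoint of two independent random tokens of $X_2$. By (2), $m_{X_1}(u)=m_{X_2}(u/2)$ for all $u$. Hence, for $\beta=0$, the token $\frac16(4,4)$ in $X_1$ and the token $\frac16(2,2)$ in $X_2$ have the same output for all weights. This is only an obstruction to representation. Theorem 1 turns it into an obstruction to optimization by matching just the first $\Theta(M)$ moments.

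The second example shows that the low-rank structure of softmax can be harmless. Let $P=1$, $X=I_M$, $d_{QK}=2$ and $\beta=0$. The logit matrix has rank two and, with high probability, entries in $[-1,1]$. Put $k=\lfloor\sqrt M\rfloor$. Truncating its entrywise exponential below degree $k$ gives a matrix of rank at most $k(k+1)/2<M$, with entrywise error at most $e/k!$. The softmax denominators are at least $M/e$, so
$$\sigma_{\min}(Z^{(0)})\le e^2\|W_V^{(0)}\|/k!=M^{-\Omega(\sqrt M)}.$$
Theorem 2 nevertheless gives convergence in polynomial time.

## V. Conclusion

In a single Transformer layer, residual connections can shorten training by a factor exponential in the sequence length. The singular values of the attention output do not detect this effect. Our result is a worst-case statement for GD with stable step sizes above a polynomial width, and its exponents are not optimized. It does not cover adaptive optimizers, layer normalization, or ReLU with $\gamma=1$.

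## Appendix A: Gradient Formulas and Estimates

Put $s=\gamma\sqrt{d_1}$, $v=W_2W_U$, $h_a=\phi_r(W_1^\top z_a)$ and $g_a=\phi_r'(W_1^\top z_a)\odot v$. Let $w_j$ be the columns of $W_1$. Let $Dz_a$ be the Jacobian of $z_a$ with respect to the attention weights $(W_Q,W_K,W_V)$. Then

$$\begin{aligned}\nabla_{(W_Q,W_K,W_V)}f_a&=(Dz_a)^\top(W_1g_a+\beta W_U),&\nabla_{W_1}f_a&=z_ag_a^\top,\\ \nabla_{W_U}f_a&=W_2^\top h_a+\beta z_a,&\nabla_{W_2}f_a&=h_aW_U^\top.\end{aligned}\tag{3}$$

Rows $a,b$ are *$\epsilon$-twins* if $\|z_a-z_b\|+\|Dz_a-Dz_b\|\le\epsilon$ for all attention weights within distance 1 of the initial ones. Let $\mathcal B$ be the ball of radius $\rho_0=d_1^{1/4}/s$ about $\theta^{(0)}$. Note that $\rho_0\le1/\gamma\le1$.

**Lemma 1.** Fix initial attention matrices of norm at most $n$ such that all $\|z_a\|\ge1/\mathrm{poly}$, and let $d_1\ge n^C$. With high probability over the other weights:

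1. At initialization, $\|W_U\|\ge1/n$, $|f_a|\le n^2\|z_a\|$ and $|f_a-f_b|\le n^2\|z_a-z_b\|$ for all $a,b$.
2. On $\mathcal B$, the norm and the Lipschitz constant of $J$ are at most $s\cdot\mathrm{poly}$.
3. On $\mathcal B$, any $\epsilon$-twins satisfy $\|h_a-h_b\|+\|\nabla f_a-\nabla f_b\|\le s\epsilon\cdot\mathrm{poly}$.

*Proof.* The variable $d\|W_U\|^2$ is $\chi^2_d$. Since $W_2$ is centered, $\mathbb Ef_a^2\le2\|z_a\|^2/d$ and $\mathbb E(f_a-f_b)^2\le2\|z_a-z_b\|^2/d$. Part 1 follows by Markov's inequality and a union bound.

At initialization we also have
$$\mathbb E\|W_1\|_F^2=s^2,\quad\mathbb E\|W_2\|_F^2=d/\gamma^2,\quad\mathbb E\sum_j\|w_j\|^4\le3\rho_0^{-4},\quad\mathbb E\|W_1\mathrm{diag}(v)\|_F^2=1.$$
With high probability, each variable is at most $n$ times the stated value and $\|W_U\|\le n$. Hence on $\mathcal B$,
$$\|W_1\|\le s\cdot\mathrm{poly},\qquad\|W_2\|,\ \|v\|,\ \|g_a\|\le\mathrm{poly}/\gamma.$$

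The first two derivatives of $m_X$ are cumulants of a law on the unit ball, so they are bounded by a constant. Therefore $z_a,Dz_a,W_2,W_U,v$ have polynomial norms and Lipschitz constants on $\mathcal B$. For $W_1$ and $h_a$ these are at most $s\cdot\mathrm{poly}$, and $\|h_a-h_b\|\le\|W_1\|\|z_a-z_b\|$. Each term of (3) contains at most one factor $W_1$ or $h_a$. It thus suffices to show that $g_a$ is $\mathrm{poly}$-Lipschitz, and that $\|g_a-g_b\|\le\epsilon\cdot\mathrm{poly}$ for twins.

For the ELU, $\phi_r'$ is 1-Lipschitz. Changing $(z,W_1,v)$ to $(z',W_1',v')$ changes $g$ by at most
$$\|W_1\mathrm{diag}(v)\|_F\|z-z'\|+\|v\|\|z'\|\|W_1-W_1'\|+\|v-v'\|.$$
On $\mathcal B$, the quantity $\|W_1\mathrm{diag}(v)\|_F$ exceeds its initial value by at most $\max_j\|w_j^{(0)}\|\|v-v^{(0)}\|+\rho_0\|v\|\le\mathrm{poly}$. Both claims follow.

For the ReLU, Gaussian anti-concentration and a union bound give, with high probability,
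$$|\langle w_j,z_a\rangle|\ge\frac{\gamma\|z_a\|}{n^3d_1}\ge\frac{d_1}{\mathrm{poly}}\qquad\text{for all }j,a$$
at initialization. On $\mathcal B$ these preactivations change by at most $s\rho_0\cdot\mathrm{poly}=d_1^{1/4}\mathrm{poly}$. No sign changes, so $g_a$ is a fixed coordinate projection of $v$.

Now let $a,b$ be twins. If $\epsilon\le1/\gamma$, their preactivations differ by at most $d_1^{1/2}\mathrm{poly}$, so $g_a=g_b$. If $\epsilon>1/\gamma$, then $\|g_a-g_b\|\le\|v\|\le\epsilon\cdot\mathrm{poly}$. ∎

## Appendix B: A General Version of Theorem 1

Fix a constant $C_0$ and let $0<\zeta\le1$. A family of at least two vectors is *$\zeta$-separated* if every pair spans area at least $n^{-C_0}$, except possibly one pair, which spans area at least $\zeta n^{-C_0}$.

**Theorem 3.** Fix initial attention matrices of norm at most $n$ such that all $\|z_a\|\ge n^{-C_0}$. Partition the rows into classes of pairwise $\epsilon$-twins, and choose one representative from each class. Suppose the initial vectors $z_a$ of the representatives are $\zeta$-separated. For some $C=C(C_0)$, with high probability over the other weights:

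(a) If $\epsilon=0$, the labels are constant on classes, $d_1\ge(n/\zeta)^C$ and $\mu_t=1/L^2$, then $\Phi(\theta^{(t)})\le n^C(1-\zeta^2n^{-C})^t$ for all $t$.

(b) If $\epsilon>0$, $\zeta=1$, $d_1\ge n^C$ and the step sizes are stable, then $|f_a(\theta^{(t)})-f_b(\theta^{(t)})|\le1/2$ within each class whenever
$$t+1\le T:=n^{-C}\min\{d_1^{1/4}\epsilon^{-1},\epsilon^{-2}\}.$$

*Proof.* In case (a), let $T$ be arbitrary. In case (b), we may assume $T\ge1$, so that $\epsilon\le n^{-C/2}$. Let $\Pi$ be the orthogonal projection that averages over classes. Write $J_t=J(\theta^{(t)})$ and $\xi_t=f(\theta^{(t)})-y$.

**Step I: Bounds on the Jacobian.** Let $\xi$ be constant on classes. By (3), the $W_2$ block of $J_0^\top\xi$ is $(\sum_a\xi_ah_a)W_U^\top$. Replace each $h_a$ by the feature vector of its representative. Lemmas 1 and 5 give
$$\|J_0^\top\xi\|\ge s\,(\zeta/\mathrm{poly}-\epsilon\cdot\mathrm{poly})\,\|\xi\|.$$
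We can therefore choose $\sigma=s\zeta/\mathrm{poly}$ such that $\sigma\le L/5$ and $\|J_0^\top\xi\|\ge\sigma\|\xi\|$ on the range of $\Pi$.

By Lemma 1, $L\le s\cdot\mathrm{poly}$, and $\|\xi_0\|\le R$ for some $1\le R\le\mathrm{poly}$. On $\mathcal B$, the same lemma and the width condition give
$$\|(I-\Pi)J\|\le\nu:=s\epsilon\cdot\mathrm{poly},\qquad\|J-J_0\|\le d_1^{1/4}\mathrm{poly}\le\frac{\sigma^2}{6L}.\tag{4}$$
Set
$$\rho=\frac{36R(L+\nu T)}{\sigma^2}\le\frac{(1+\epsilon T)\,\mathrm{poly}}{s\zeta^2}.$$
In both cases $\rho\le\rho_0$. Also $\nu\rho\le1/10$: it is zero in (a), and at most $(\epsilon+\epsilon^2T)\,\mathrm{poly}$ in (b).

**Step II: The iterates stay within distance $\rho$ of $\theta^{(0)}$.** Suppose this holds through time $t$, where $t+1\le T$. Then $\|(I-\Pi)\xi_i\|\le R+\nu\rho\le2R$ for $i\le t$.

For $i<t$ we have $\xi_{i+1}=\xi_i-\mu_i\bar J_iJ_i^\top\xi_i$, where $\bar J_i$ is the average of $J$ along the step. By (4), $\|\bar J_iJ_i^\top-J_0J_0^\top\|\le\sigma^2/2$. On the range of $\Pi$, the spectrum of $\Pi J_0J_0^\top\Pi$ lies in $[\sigma^2,L^2]$, and $\mu_i(L^2+\sigma^2)\le2$. Hence
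$$\|\Pi\xi_{i+1}\|\le(1-\mu_i\sigma^2/2)\|\Pi\xi_i\|+4\mu_iL\nu R.\tag{5}$$
Sum (5) over $i<t$ and use $\mu_t\sigma^2/2\le1$. This gives
$$\frac{\sigma^2}2\sum_{i\le t}\mu_i\|\Pi\xi_i\|\le R+\frac{8\nu RT}L.$$
Consequently,
$$\|\theta^{(t+1)}-\theta^{(0)}\|\le\sum_{i\le t}\mu_i\big(2L\|\Pi\xi_i\|+2\nu R\big)\le\frac{4LR+36\nu RT}{\sigma^2}\le\rho,$$
which completes the induction.

**Step III: Conclusion.** In case (a), $\nu=0$ and $\Pi\xi_i=\xi_i$, so (5) gives the stated rate. In case (b), rows of one class satisfy $|f_a-f_b|\le n^2\epsilon+\sqrt2\,\nu\rho\le1/2$ throughout the ball of radius $\rho$. ∎

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $n=2M$, $q=M/36$ and $k=\lfloor q/7\rfloor$. Let $\omega$ be the arcsine law, with density $1/(\pi\sqrt{1-\tau^2})$ on $[-1,1]$. Let $\lambda_2=\frac13(\delta_{-1}+\delta_1+\omega)$, and let $\lambda_1$ be the law of the mean of two independent samples from $\lambda_2$.

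The law $\lambda_1$ contains the arcsine laws of $[-1,0]$ and $[0,1]$, each with weight $2/9$. On its own interval, each has density at least that of $\omega$. Therefore
$$\lambda_1\ge\tfrac19\delta_1+\tfrac29\omega.\tag{6}$$

**Step I: Three quadratures.** A multiset *matches* a measure if its sum of every polynomial of degree at most $k$ equals the integral of that polynomial. We construct multisets in $[-1,1]$ as follows.

| Multiset | Size | Matches | Prescribed nodes |
|---|---|---|---|
| $S_1$ | $9q$ | $9q\lambda_1$ | $r$ copies of $1$ |
| $S_2$ | $18q$ | $18q\lambda_1$ | none |
| $S_3$ | $18q$ | $18q\lambda_2$ | $r$ copies of $-1$ |

From each measure, subtract the prescribed atoms and $q\omega$. By (6) and the definition of $\lambda_2$, the remainder has integer mass and dominates $q\omega$. Lemma 6 matches it by nodes that we call *free*. For any phase $\varphi$, the measure $q\omega$ is matched by the $q$ *correcting* nodes $\cos\vartheta_i$, where $\vartheta_i=\varphi+2\pi i/q$.

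We next put the nodes in general position. Call $\tau,\tau'$ *$\delta$-apart* if
$$|\eta'(\tau+3)-\eta(\tau'+3)|\ge\delta\qquad\text{for all }\eta,\eta'\in\{2,3,4\}.$$

First choose the three phases independently and uniformly. Consider a correcting node and any other node of the three multisets. As a function of the first node's phase, each expression above is a constant plus a sinusoid of amplitude at least $1/q$. Its absolute value is less than $q^{-6}$ with probability $O(q^{-5/2})$. There are $O(q^2)$ pairs, so we can fix phases for which every correcting node is $q^{-6}$-apart from all other nodes.

Then move the free nodes one at a time, by at most $q^{-10}$ and within $[-1,1]$. Make each one $q^{-12}$-apart from $\pm1$ and from all free nodes already moved. This is possible because the excluded set has length $O(q^{-11})$.

It remains to restore the matching. Let $T_j$ be the Chebyshev polynomials. Since $|T_j'|\le j^2$, the vector $(j^{-1}\sum_\tau T_j(\tau))_{1\le j\le k}$ of each multiset has changed by at most $q^{-7}$ in norm. The correcting nodes contribute
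$$\Xi(\vartheta)=\Big(j^{-1}\sum_i\cos j\vartheta_i\Big)_{1\le j\le k}.$$
At equally spaced angles, the Jacobian of $\Xi$ has orthogonal rows of norm $\sqrt{q/2}$, because $2k<q$. This Jacobian is $q^{3/2}$-Lipschitz. By the contraction mapping theorem, the image under $\Xi$ of the ball of radius $q^{-7}$ about $\vartheta$ contains the ball of radius $q^{-7}$ about $\Xi(\vartheta)$.

Moving the correcting nodes by at most $q^{-7}$ therefore restores exact matching. Any two nodes that are not both prescribed are now $q^{-12}$-apart.

**Step II: The sequences.** Define the multisets
$$\begin{aligned}X_1&=\{\tfrac16(\tau+3,\eta):\tau\in S_1,\ \eta\in\{2,4\}\}\cup\{\tfrac16(\tau+3,3):\tau\in S_2\},\\ X_2&=\{\tfrac16(\tau+3,\eta):\tau\in S_3,\ \eta\in\{2,4\}\}.\end{aligned}$$
Each has $M$ tokens. The token $x^\star=\frac16(4,4)$ occurs $r$ times in $X_1$, and $x^\star/2$ occurs $r$ times in $X_2$. Every other pair of distinct tokens spans area at least $q^{-12}/36$. This follows from Step I, or by inspection if the tokens come from the same node or from two prescribed nodes. The geometric claims of the theorem follow.

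**Step III: A near-collision.** For a uniformly random token of $X_1$, the height $\eta$ equals $2,3,4$ with probabilities $\frac14,\frac12,\frac14$. Given the height, $\tau$ has the first $k$ moments of $\lambda_1$. Both statements also hold for the midpoint of two independent tokens of $X_2$. These two laws on the unit ball thus have equal moments through degree $k$.

Let $E_p(u)=M^{-1}\sum_{x\in X_p}e^{\langle u,x\rangle}$. The moment generating functions of the two laws are $E_1(u)$ and $\bar E(u)=E_2(u/2)^2$, and
$$m_{X_1}(u)=\nabla\log E_1(u),\qquad m_{X_2}(u/2)=\nabla\log\bar E(u).$$
By Taylor's theorem, the derivatives of $E_1-\bar E$ of orders $0,1,2$ have norm at most
$$2e^{\|u\|}(1+\|u\|)^{k+1}/(k-1)!\,.$$

Let $\|u\|\le C\log n$. Then $E_1,\bar E$, their reciprocals and their first two derivatives are at most $\mathrm{poly}$. Hence $\psi(u)=m_{X_1}(u)-m_{X_2}(u/2)$ satisfies
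$$\|\psi(u)\|+\|D\psi(u)\|\le M^{-(1-o(1))M/252}.\tag{7}$$
Let $a^\star,b^\star$ be rows with tokens $x^\star$ and $x^\star/2$. By (2),
$$z_{a^\star}-z_{b^\star}=W_V^\top\psi(Ax^\star)+\beta x^\star/2.$$
By Lemma 2 and (7), with high probability these rows are $\epsilon$-twins for $\epsilon=\beta+M^{-M/300}$.

**Step IV: Separation.** By Lemmas 3 and 4, with high probability $\|z_a\wedge z_b\|\ge1/\mathrm{poly}$ for all pairs of distinct tokens other than $\{x^\star,x^\star/2\}$. In particular, all $\|z_a\|\ge1/\mathrm{poly}$. For the remaining pair,
$$x_{a^\star}m_{b^\star}^\top-x_{b^\star}m_{a^\star}^\top=x^\star(m_{b^\star}-m_{a^\star}/2)^\top.$$
This matrix has norm at least $c$, by (7) and because $m_{a^\star}\in[1/3,2/3]^2$. Lemma 4 gives $\|z_{a^\star}\wedge z_{b^\star}\|\ge\beta/\mathrm{poly}$.

For part (a), group rows with equal tokens and apply Theorem 3(a) with $\zeta=\beta$.

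For part (b), also merge the classes of $a^\star$ and $b^\star$, and apply Theorem 3(b). There are $r$ disjoint pairs of rows whose labels differ by 2 and whose outputs differ by at most $1/2$. Each contributes at least $9/16$ to $\Phi$. ∎

We also record the estimate used in Section III-B. For $r=1$, in the range of Corollary 1, Lemma 5 gives $\sigma_{\min}(H)\ge s\beta/\mathrm{poly}$. Lemma 1 gives $\sigma_{\min}(H)\le\|h_{a^\star}-h_{b^\star}\|\le s\beta\cdot\mathrm{poly}$. The same lemmas give $L=s\cdot M^{\pm O(1)}$ and $\|W_U\|=M^{\pm O(1)}$. Hence $\alpha/L^2=\beta^2M^{\pm O(1)}$.

*Proof of Theorem 2.* By Lemmas 2–4 and a union bound, with high probability all pairs of rows satisfy $\|z_a\wedge z_b\|\ge1/\mathrm{poly}$. Apply Theorem 3(a) with singleton classes and $\zeta=1$. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Distinct nodes differ by at least $\delta=q^{-12}/4$. Take $W_Q=\sqrt2I$ and $W_K=A$, where
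$$Ax=\big(\delta^{-2}x_2,\ \ell(x)\big),\qquad\ell(x)=\delta^2(x_1/10+x_2).$$
Let $\tau_p$ be the largest node used in $X_p$. Then $\tau_1=1$ and $\tau_2\le1-\delta$. Attention in $X_p$ concentrates on the tokens with node $\tau_p$, which occur equally often at heights 2 and 4. So, for a row $a$ of $X_p$,
$$6m_a=\big(3+\tau_p,\ 3+\tanh(\ell(x_a)/6)\big)+O(Me^{-1/(18\delta)}).$$

On tokens, $|\ell|\le\delta^2$. Rows in different sequences therefore have $\|m_a\wedge m_b\|\ge c\delta$. Distinct tokens of one sequence have values of $\ell$ at least $\delta^3/60$ apart, which gives $\|m_a\wedge m_b\|\ge c\delta^3$.

By Lemmas 2 and 4, some $W_V$ of norm at most $n$ makes $\|z_a\wedge z_b\|\ge1/\mathrm{poly}$ for all distinct tokens. Lemma 5 with $\gamma=1$ then gives a matrix $W_1$ of polynomial width and norm whose feature matrix on the distinct tokens satisfies $HH^\top\succeq I/\mathrm{poly}$. Take $W_U=(1,0)^\top$, and let the first column of $W_2$ be $H^\top(HH^\top)^{-1}y$, with $y$ restricted to the distinct tokens. Set all unused weights to zero. ∎

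*Proof of Proposition 2.* Fix $p$ and $\beta\in\{0,1\}$. The law of the attention weights does not depend on $M$. As $M\to\infty$, moment matching shows that the empirical law of $X_p$ converges weakly, uniformly in $r$, to a compactly supported law $\Lambda$ that lies on no line.

Let $m$ be the gradient of the log moment generating function of $\Lambda$. For fixed weights,
$$\frac1MZ(X_p)^\top Z(X_p)\longrightarrow\int z(x)z(x)^\top\,d\Lambda(x),\qquad z(x)=W_V^\top m(Ax)+\beta x.$$
It suffices to show that this limit is almost surely positive definite.

Choose non-parallel $x,x'$ in the support of $\Lambda$. The pair $(Ax,Ax')$ has a density, and $m$ is a local diffeomorphism because its Jacobian is a nonsingular covariance matrix. Thus $m(Ax)\wedge m(Ax')\ne0$ almost surely. Then $z(x)\wedge z(x')$ is a nonzero polynomial in $W_V$, so it is almost surely nonzero. ∎

## Appendix E: Technical Tools

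**Lemma 2.** With probability $1-O(n^{-3})$, the initial $W_Q,W_K,W_V$ have norm at most $n$, and $\|Ax_a\|\le C\log n$ for every row and all attention weights within distance 1 of the initial ones.

*Proof.* For every $j$, we have $\chi_j^2/j\le C\log n$ except with probability $n^{-4}$. Apply this to the three Frobenius norms, to $W_Q^\top x_a$, and then to $W_KW_Q^\top x_a$ conditionally on $W_Q$. At initialization we obtain
$$\|W_Q\|,\|W_K\|\le C\sqrt{d_{QK}\log n},\qquad\|W_V\|\le C\sqrt{d\log n},\qquad\|Ax_a\|\le C\log n.$$
A perturbation of size 1 changes $A$ by at most $(\|W_Q\|+\|W_K\|+1)/\sqrt{d_{QK}}$. ∎

**Lemma 3.** Suppose $\|x_a\wedge x_b\|\ge\delta\ge1/\mathrm{poly}$. Suppose also that the sequences containing $a$ and $b$ each have two tokens spanning area at least $\delta$. Then at initialization $\|m_a\wedge m_b\|\ge1/\mathrm{poly}$ with probability $1-O(n^{-3})$.

*Proof.* Given $W_Q^\top x_a$, the vector $W_Q^\top x_b$ is an isotropic Gaussian with coordinate variance at least $\delta^2/d$. Since $d_{QK}\ge2$, its component orthogonal to $W_Q^\top x_a$ has norm at least $1/\mathrm{poly}$, except with probability $n^{-3}$. Condition on such a $W_Q$ and on $Ax_a$. Then $m_a$ is fixed, and $u=Ax_b$ is an isotropic Gaussian with coordinate variance at least $1/\mathrm{poly}$.

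Let $X$ be the sequence of $b$, and let $\mathcal L$ be a line through the origin containing $m_a$. Tokens satisfy $\|x\wedge x'\|\le\mathrm{dist}(x,\mathcal L)+\mathrm{dist}(x',\mathcal L)$. So there are a unit vector $\ell\perp\mathcal L$ and a token $x\in X$ with $\langle\ell,x\rangle\ge\delta/2$.

If all tokens of $X$ have $\langle\ell,\cdot\rangle\ge\delta/4$, then $\langle\ell,m_b\rangle\ge\delta/4$.

Otherwise two tokens differ by at least $\delta/4$ in direction $\ell$. The derivative of $\langle\ell,m_X(u)\rangle$ in direction $\ell$ is the softmax variance of $\langle\ell,x\rangle$. On the ball $\|u\|\le C\log n$, every softmax weight is at least $e^{-2\|u\|}/M$, so this derivative is at least $1/\mathrm{poly}$. On each line parallel to $\ell$, the points of the ball with $|\langle\ell,m_X(u)\rangle|\le n^{-C'}$ therefore have total length at most $n^{-C'}\mathrm{poly}$. For a large constant $C'$, the vector $u$ falls in this set with probability at most $n^{-3}$.

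With Lemma 2, we get $\mathrm{dist}(m_b,\mathcal L)\ge1/\mathrm{poly}$ with probability $1-O(n^{-3})$. Exchanging $a$ and $b$ gives $\|m_a\|\ge1/\mathrm{poly}$. The product of these two quantities is $\|m_a\wedge m_b\|$. ∎

**Lemma 4.** Fix $m_a,m_b,x_a,x_b$. With probability at least $1-n^{-3}$ over $W_V$,
$$\|z_a\wedge z_b\|\ge n^{-C}\big(\|m_a\wedge m_b\|+\beta\|x_am_b^\top-x_bm_a^\top\|_F\big).$$

*Proof.* Each coordinate of $z_a\wedge z_b$ is a quadratic polynomial in $W_V$ whose constant, linear and quadratic parts are orthogonal. Summing their second moments gives
$$\mathbb E\|z_a\wedge z_b\|^2=\beta^4\|x_a\wedge x_b\|^2+\frac{d-1}d\Big(\beta^2\|x_am_b^\top-x_bm_a^\top\|_F^2+\|m_a\wedge m_b\|^2\Big).$$
The Carbery–Wright inequality [18] states that a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P\big(|Q|\le\delta(\mathbb EQ^2)^{1/2}\big)\le C\sqrt\delta$. Apply it to the coordinate with the largest second moment. ∎

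**Lemma 5.** Let $z_1,\dots,z_K$ be $\zeta$-separated, with $K\le n$ and norms between $1/\mathrm{poly}$ and $\mathrm{poly}$. Let $H$ have rows $\phi_r(W_1^\top z_i)^\top$. If $d_1\ge\zeta^{-4}n^C$, then $HH^\top\succeq(s^2\zeta^2/\mathrm{poly})I$ with high probability. For the ReLU this holds for every $\gamma>0$.

*Proof.* By homogeneity of the ReLU, we may take $\gamma=1$. Put $\hat z_i=z_i/\|z_i\|$, $\tau_i=\|z_i\|/\sqrt d$ and $G_{ij}=\langle\hat z_i,\hat z_j\rangle$. Let $c_{ik}$ be the normalized Hermite coefficients of $x\mapsto\phi_r(\tau_ix)$, and let $D_k=\mathrm{diag}(c_{ik})_i$. Then
$$\mathbb E\,HH^\top/d_1=\sum_{k\ge0}D_kG^{\odot k}D_k,\tag{8}$$
and every term is positive semidefinite.

We first bound $G^{\odot k}$. If no pair is exceptional, designate any pair as exceptional. All other pairs satisfy $G_{ij}^2\le1-1/\mathrm{poly}$. By Gershgorin's theorem, there is $2\le k_0\le\mathrm{poly}$ such that, for $k\ge k_0$, deleting either member of the exceptional pair leaves $G^{\odot(k-1)}\succeq I/2$.

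Given $i$, choose $j\ne i$ in the exceptional pair and a unit vector $\ell\perp\hat z_j$ with $\langle\ell,\hat z_i\rangle\ge\zeta/\mathrm{poly}$. Contracting one tensor index with $\ell$ removes the $j$-th term, so for any coefficients $\xi_l$,
$$\Big\|\sum_l\xi_l\hat z_l^{\otimes k}\Big\|_F^2\ge\tfrac12\xi_i^2\langle\ell,\hat z_i\rangle^2.$$
Taking $i$ with the largest $|\xi_i|$ gives $G^{\odot k}\succeq(\zeta^2/\mathrm{poly})I$ for all $k\ge k_0$.

Next we bound the Hermite tail. Fix $i$ and write $\tau=\tau_i$. Let $\mathcal E$ be the $L^2[-1,1]$ distance from $\phi_r(\tau x)$ to the polynomials of degree less than $k_0$. The Gaussian density exceeds $1/5$ on $[-1,1]$, so $\sum_{k\ge k_0}c_{ik}^2\ge\mathcal E^2/5$.

Write the best approximant as $\tau x+Q(x)$. Since $\phi_r(\tau x)=\tau x$ for $x\ge0$, we have $\|Q\|_{L^2[0,1]}\le\mathcal E$. Expanding in Legendre polynomials gives $|Q|\le k_0\mathcal E$ on $[0,1]$. Let $\delta=\min\{k_0^{-2},1/\tau\}$. By the extremal growth of Chebyshev polynomials,
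$$|Q|\le T_{k_0}(1+2\delta)\,k_0\mathcal E\le4k_0\mathcal E\qquad\text{on }[-\delta,0].$$
On that interval, both activations satisfy $\phi_r(\tau x)-\tau x\ge\tau^2x^2/3$. The triangle inequality in $L^2[-\delta,0]$ gives $\tau^2\delta^{5/2}/7\le5\mathcal E$. Hence $\mathcal E\ge1/\mathrm{poly}$.

It follows that (8) is at least $(\zeta^2/\mathrm{poly})I$. Finally, $HH^\top/d_1$ is an average of $d_1$ independent matrices, and its mean squared Frobenius deviation from (8) is at most $\mathrm{poly}/d_1$. Markov's inequality completes the proof. ∎

The last lemma is a case of Kane's theorem [12], combined with Bernstein's inequality as in [13]. We include a proof.

**Lemma 6.** Let $\lambda$ be a measure on $[-1,1]$ of integer mass $N$ with $\lambda\ge q\omega$, where $\omega$ is the arcsine law, and let $1\le k\le q/7$. There are $\tau_1,\dots,\tau_N\in[-1,1]$ such that $\sum_iQ(\tau_i)=\int Q\,d\lambda$ for all polynomials $Q$ of degree at most $k$.

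*Proof.* Let $V$ be the space of such polynomials with $\int Q\,d\lambda=0$, equipped with any inner product. Every nonzero $Q\in V$ has maximum $Q_{\max}>0$ on $[-1,1]$.

Bernstein's inequality states that $\int_0^{2\pi}|S'|\le k\int_0^{2\pi}|S|$ for trigonometric polynomials $S$ of degree at most $k$. Applied to $Q_{\max}-Q(\cos\vartheta)$, it bounds the total variation of $Q$ on $[-1,1]$ by
$$\pi k\int(Q_{\max}-Q)\,d\omega\le\pi kNQ_{\max}/q.$$

Let $\tau_i(Q)$ be the $(i-\frac12)/N$ quantiles of the probability density proportional to $e^{Q}$ on $[-1,1]$. They depend continuously on $Q$. By convexity of the log-partition function, the mean of $Q$ under this density is at least $\log(\frac12\int_{-1}^1e^Q)$.

By compactness of the unit sphere of $V$, the ratio $Q_{\max}/\|Q\|$ is bounded below, and $Q\ge\frac34Q_{\max}$ on an interval of length bounded below. The mean is therefore at least $Q_{\max}/2$ when $\|Q\|$ is large. The average over the quantiles differs from the mean by at most the total variation divided by $N$. On a large sphere of $V$ we thus have
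$$\frac1N\sum_iQ(\tau_i(Q))\ge\Big(\frac12-\frac\pi7\Big)Q_{\max}>0.$$

Define a continuous map $\Psi:V\to V$ by $\langle\Psi(Q),\tilde Q\rangle=\sum_i\tilde Q(\tau_i(Q))$ for all $\tilde Q\in V$. Since $\langle\Psi(Q),Q\rangle>0$ on that sphere, Brouwer's theorem gives a zero of $\Psi$. Its nodes integrate $V$ exactly. They also integrate constants exactly, because there are $N$ of them. ∎
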